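# A short convergence proof for Proximal Augmented Lagrangians with bounded iterates

Claude

*Autonomous unpublished manuscript*

**Abstract** Castelani, Martinez, Martínez and Svaiter introduced two Proximal Augmented Lagrangian methods for continuously differentiable Nonlinear Programming. For bounded sequences of iterates they proved that a limit point is a KKT point of the infeasibility minimization problem if the lower-level constraints satisfy CPLD there, and that a feasible limit point satisfying CPLD is a KKT point of the original problem. A short, self-contained proof of this theorem is given, for both methods and under the original assumptions. Errors are measured by a single quantity, the smaller of the feasibility-complementarity residual and the reciprocal of the penalty parameter. This replaces the repeated separate analyses of bounded and unbounded penalty parameters.

**Keywords** Nonlinear programming · Augmented Lagrangian method · Proximal term · Global convergence · CPLD

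## 1 Introduction

While its penalty parameter is small, an Augmented Lagrangian method may be drawn towards very infeasible points with low objective values. Castelani, Martinez, Martínez and Svaiter [8] called this behavior *greediness*. To control it, they added to the subproblems of Algencan [2] a proximal term centered at the best iterate found so far. Their main result [8, Theorem 3.1] says that, for bounded sequences, the two resulting algorithms retain the convergence properties that Algencan has under the Constant Positive Linear Dependence (CPLD) condition [4, 9].

The proof in [8] uses five lemmas and then asks the reader to adapt the proofs of Theorems 4.1 and 4.2 of [2]. Three of the lemmas treat bounded and unbounded penalty parameters separately. This division is customary in the theory of safeguarded methods; see [5] and, recently, [7, Lemma 3.2 and Theorem 3.6].

Parts of the argument are better understood today. The passage from approximate to exact KKT conditions has been separated from the algorithms [5] and identified with a continuity property of cones [3]. For box lower-level constraints and no proximal term, Birgin and Martínez [6] bounded the complementarity error by the residual $R_k$, and the gradient error caused by the multiplier shifts by a multiple of $1/\rho_k$, where $\rho_k$ is the penalty parameter. Their complexity analysis counts the iterations until one of these is small. Adeoye, Latafat and Bemporad [1] analyzed a nonconvex proximal method, but it requires a feasible initial point and uses other updating rules.

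The present proof works with

$$\delta_k=\min\{R_k,1/\rho_k\},$$

which tends to zero because of the penalty updating rule. We need three inequalities. They hold with error $O(1/\rho_k)$ because, on bounded sets, the subproblem is a bounded perturbation of a quadratic penalty. They hold with error $O(R_k)$ simply because their left-hand sides are of that order. So they hold with error $O(\delta_k)$ at every iteration, and the penalty parameter does not appear again.

This device, and the resulting shortening of the proof, are our contribution. The gradient and complementarity estimates are those of [6, Lemmas 3.4 and 3.1]. Transferring feasibility from the reference points to the iterates by descent is the idea of [8, Lemma 2.3]. The argument for CPLD is the classical one based on Carathéodory's theorem [2, 9]. All of these are proved below, and no result from the references is assumed.

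Section 2 recalls the algorithms and proves the three inequalities. Section 3 proves the theorem. Section 4 shows by an example that the conditions distinguishing the two algorithms cannot both be dropped. Final remarks are in Sect. 5.

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $b_+$ for the componentwise positive part of $b$, and $\nabla c$ for the transposed Jacobian of a map $c$. Constants implied by $O(\cdot)$ do not depend on $k$.

## 2 Algorithms

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\quad \underline h(x)=0,\quad \underline g(x)\le0. \tag{1}$$

All functions are continuously differentiable on $\mathbb R^n$, and $h,g,\underline h,\underline g$ have $m,p,\underline m,\underline p$ components. The underlined constraints are the *lower-level constraints*, which are not penalized.

Put $c=(h,g)$. For $u=(a,b)\in\mathbb R^m\times\mathbb R^p$, put

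$$P(u)=(a,b_+),\qquad \psi(u)=\tfrac12\|P(u)\|^2.$$

The map $P$ is nonexpansive and positively homogeneous, and $\nabla\psi=P$. Infeasibility is measured by

$$\varphi(x)=\|P(c(x))\|,\qquad \Phi(x)=\psi(c(x))=\tfrac12\varphi(x)^2.$$

Thus $2\Phi=\|h\|^2+\|g_+\|^2$ and $\nabla\Phi(x)=\nabla c(x)P(c(x))$.

Iteration $k$ uses a penalty parameter $\rho_k$, a regularization parameter $\gamma_k$, a reference point $\bar x^{k-1}$, and multipliers $\bar y^k=(\bar\lambda^k,\bar\mu^k)$ in the fixed box

$$Y=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p.$$

In this notation, the regularized Augmented Lagrangian of [8] is

$$F_k(x)=f(x)+\rho_k\,\psi\big(c(x)+\bar y^k/\rho_k\big)+\frac{\gamma_k}{2}\|x-\bar x^{k-1}\|^2.$$

**Algorithm 2.1** Let $\tau\in[0,1)$, $\eta>1$, $\beta>0$, $\rho_1>0$, $\gamma_1\ge0$, $\bar y^1\in Y$, $x^0=\bar x^0\in\mathbb R^n$ and positive tolerances $\varepsilon_k\to0$ be given. Let $R_0\ge0$, with $R_0>0$ if $\varphi(x^0)>0$. For $k=1,2,\dots$, perform the following steps.

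**Step 1.** *Subproblem.* Find $x^k\in\mathbb R^n$, $v^k\in\mathbb R^{\underline m}$ and $w^k\in\mathbb R_+^{\underline p}$ such that, with $z^k=\nabla\underline h(x^k)v^k+\nabla\underline g(x^k)w^k$,

$$\|\nabla F_k(x^k)+z^k\|\le\varepsilon_k \tag{2}$$

and, for all $i$,

$$\|\underline h(x^k)\|\le\varepsilon_k,\qquad \underline g_i(x^k)\le\varepsilon_k,\qquad w_i^k=0\ \text{ if }\ \underline g_i(x^k)<-\varepsilon_k. \tag{3}$$

**Step 2.** *Multipliers and residual.* Set

$$y^{k+1}=(\lambda^{k+1},\mu^{k+1})=P\big(\bar y^k+\rho_kc(x^k)\big),$$

$$V_i^k=\max\{g_i(x^k),-\bar\mu_i^k/\rho_k\},\qquad R_k=\max\{\|h(x^k)\|_\infty,\|V^k\|_\infty\}.$$

**Step 3.** *Penalty parameter.* Set $\rho_{k+1}=\eta\rho_k$ if $k>1$ and $R_k>\tau R_{k-1}$, and $\rho_{k+1}=\rho_k$ otherwise.

**Step 4.** *Reference point and regularization.* Set $\bar x^k=x^k$ if $R_k=\min\{R_0,\dots,R_k\}$, and $\bar x^k=\bar x^{k-1}$ otherwise. Choose $\bar y^{k+1}\in Y$ and

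$$0\le\gamma_{k+1}\le\min\{\gamma_k,\beta R_k\}. \tag{4}$$

**Algorithm 2.2** Proceed as in Algorithm 2.1, but relax (4) to

$$0\le\gamma_{k+1}\le\beta R_k, \tag{5}$$

and require in Step 1 that also

$$F_k(x^k)\le F_k(\bar x^{k-1}). \tag{6}$$

**Remarks**

1. Our convention on $R_0$ covers both choices considered in [8]: the residual at $x^0$, and a positive tolerance $R_{tol}$.

2. Differentiating $F_k$ gives

$$\nabla F_k(x^k)=\nabla f(x^k)+\nabla c(x^k)y^{k+1}+\gamma_k(x^k-\bar x^{k-1}). \tag{7}$$

3. The definition of $V^k$ gives $g_i(x^k)_+\le|V_i^k|\le g_i(x^k)_++\mu_{\max}/\rho_k$. Hence

$$\varphi(x^k)=O(R_k),\qquad R_k\le\varphi(x^k)+\mu_{\max}/\rho_k. \tag{8}$$

By the convention on $R_0$, the first relation in (8) includes $k=0$.

The following lemma is the only place where Step 3 is used. It involves neither limit points nor constraint qualifications.

**Lemma 2.3** *Let $\{x^k\}$ be a bounded sequence generated by either algorithm, and let $\delta_k=\min\{R_k,1/\rho_k\}$. Then $\delta_k\to0$, and there is $M>0$ such that, for all $k\ge1$,*

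$$R_k\le\varphi(x^k)+M\delta_k, \tag{9}$$

$$\min_{t\ge0}\|\nabla\Phi(x^k)+tz^k\|\le M\delta_k, \tag{10}$$

*and, for Algorithm 2.2,*

$$\Phi(x^k)\le\Phi(\bar x^{k-1})+M\delta_k. \tag{11}$$

*Proof* If Step 3 increases the penalty parameter infinitely often, then $1/\rho_k\to0$. Otherwise $R_k\le\tau R_{k-1}$ for all large $k$. Hence $\delta_k\to0$.

It suffices to prove the inequalities with $R_k$ in place of $\delta_k$, then with $1/\rho_k$ in place of $\delta_k$, and to take the larger constant.

With $R_k$ they are immediate. Indeed, boundedness and (8) show that $\nabla\Phi(x^k)$ and $\Phi(x^k)$ are $O(R_k)$. So all three left-hand sides are $O(R_k)$, taking $t=0$ in (10).

With $1/\rho_k$, inequality (9) is in (8). For the other two, let $B$ be a closed ball containing all iterates, and hence all reference points. The sequences $\{\bar y^k\}$, $\{1/\rho_k\}$ and $\{\varepsilon_k\}$ are bounded. So is $\{\gamma_k\}$, by (8) and $\gamma_{k+1}\le\beta R_k$. Therefore

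$$F_k=\rho_k\Phi+O(1)\ \text{ uniformly on }B,\qquad \nabla F_k(x^k)=\rho_k\nabla\Phi(x^k)+O(1). \tag{12}$$

The first relation holds because $\psi$ is Lipschitz on bounded sets. The second follows from (7) and $\|y^{k+1}-\rho_kP(c(x^k))\|\le\|\bar y^k\|$. Substitute (12) in (2) and (6), and divide by $\rho_k$. This gives (10), with $t=1/\rho_k$, and (11). □

## 3 Convergence

Consider finitely many continuously differentiable constraints $H(x)=0$, $G(x)\le0$, and a point $x^*$ that satisfies them. Let $a_1(x),\dots,a_q(x)$ list the vectors $\pm\nabla H_i(x)$ for all $i$, and the vectors $\nabla G_i(x)$ for which $G_i(x^*)=0$. Define

$$C(x)=\Big\{\sum_{j=1}^q t_ja_j(x)\ \Big|\ t_1,\dots,t_q\ge0\Big\}.$$

The point $x^*$ is a KKT point for minimizing a function $F$ under these constraints exactly when $-\nabla F(x^*)\in C(x^*)$.

The *CPLD condition* at $x^*$ says the following: whenever a subfamily $\{a_j(x^*)\}_{j\in J}$ has a nontrivial nonnegative combination equal to zero, the family $\{a_j(x)\}_{j\in J}$ is linearly dependent for all $x$ near $x^*$. This is the definition of [4, 9], with the signs of the equality multipliers absorbed in the vectors. Subfamilies containing both $\nabla H_i$ and $-\nabla H_i$ are always dependent, so they add no requirement.

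The next lemma is the known fact that CPLD implies the cone-continuity property of [3].

**Lemma 3.1** *Suppose that CPLD holds at $x^*$, that $x^k\to x^*$, and that $\operatorname{dist}(b,C(x^k))\to0$. Then $b\in C(x^*)$.*

*Proof* Choose $b^k\in C(x^k)$ with $b^k\to b$. Write $b^k=\sum_{j\in J_k}t_j^ka_j(x^k)$ with positive coefficients and as few terms as possible. These vectors are linearly independent, since otherwise adding a suitable multiple of a dependence relation would remove a term and keep the coefficients nonnegative.

Along a subsequence, $J_k$ is a fixed set $J$ and $(1,t^k)/\|(1,t^k)\|$ converges to a unit vector $(s,t)\ge0$. Then

$$s\,b=\sum_{j\in J}t_ja_j(x^*).$$

If $s$ were zero, CPLD would make $\{a_j(x^k)\}_{j\in J}$ dependent for large $k$. Thus $s>0$ and $b\in C(x^*)$. □

We can now prove [8, Theorem 3.1]. Its alternatives "KKT holds or CPLD fails" are written here as implications.

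**Theorem 3.1** *Let $x^*$ be a limit point of a bounded sequence generated by Algorithm 2.1 or Algorithm 2.2. Then $x^*$ satisfies the lower-level constraints, and the following hold.*

1. *If the lower-level constraints satisfy CPLD at $x^*$, then $x^*$ is a KKT point of*

$$\text{Minimize } \|h(x)\|^2+\|g(x)_+\|^2\quad\text{subject to}\quad \underline h(x)=0,\quad \underline g(x)\le0.$$

2. *If $x^*$ is feasible for (1) and the constraints of (1) satisfy CPLD at $x^*$, then $x^*$ is a KKT point of (1).*

*Proof* Let $x^k\to x^*$ along an infinite index set $K$. By (3), $x^*$ satisfies the lower-level constraints. Let $\underline C(x)$ be the cone associated with these constraints and $x^*$. Again by (3), $z^k\in\underline C(x^k)$ for large $k\in K$.

*Part 1.* By (10), $\operatorname{dist}(-\nabla\Phi(x^*),\underline C(x^k))\to0$ along $K$. Lemma 3.1 gives $-\nabla\Phi(x^*)\in\underline C(x^*)$, which is the assertion.

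*Part 2.* Since $\varphi(x^*)=0$, (9) gives $R_k\to0$ along $K$.

We claim that $\gamma_k\to0$ along the whole sequence. For Algorithm 2.1, (4) gives $\gamma_{k+1}\le\beta\min\{R_1,\dots,R_k\}\to0$. For Algorithm 2.2, Step 4 gives $\bar x^k=x^j$ for some $j\le k$ with $R_j=\min\{R_0,\dots,R_k\}$, so $\varphi(\bar x^k)\to0$ by (8). Then (11), (9) and (5) give, in turn,

$$\varphi(x^k)\to0,\qquad R_k\to0,\qquad \gamma_k\to0.$$

This proves the claim. As $x^k-\bar x^{k-1}$ is bounded, (2) and (7) now yield

$$\nabla c(x^k)y^{k+1}+z^k\to-\nabla f(x^*)\quad\text{along }K. \tag{13}$$

If $\mu_i^{k+1}>0$, then $V_i^k=g_i(x^k)$ by Step 2, so $|g_i(x^k)|\le R_k$. For large $k\in K$ this forces $g_i(x^*)=0$. Hence the left-hand side of (13) eventually lies in the cone $C(x^k)$ associated with $x^*$ and all the constraints of (1). Lemma 3.1 gives $-\nabla f(x^*)\in C(x^*)$. □

## 4 An example

The proof of the theorem separates the two algorithms only to show that $\gamma_k\to0$, using monotonicity for one and the descent condition (6) for the other. Their common rules do not suffice: Part 2 is false if (5) is imposed with neither of these conditions.

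Take $n=1$, $f(x)=-x^2$ and $g(x)=1-2x^2$, with no other constraints. Let $x^0=1$, $R_0=0$, $\beta=1$ and $\bar\mu^k=0$. For $k\ge1$ define

$$(x^k,\gamma_k)=\begin{cases}(0,\,0), & k\text{ odd},\\ ((-1)^{k/2},\,1), & k\text{ even},\end{cases}$$

and let $\rho_k$ and $\bar x^k$ follow Steps 3 and 4. Then $R_k=1$ for odd $k$ and $R_k=0$ for even $k$, so $\gamma_{k+1}=R_k$ and (5) holds.

For odd $k$ we have $F_k'(x^k)=0$, because $f'(0)=g'(0)=\gamma_k=0$. For even $k$ we have $\bar x^{k-1}=-x^k$ and $\mu^{k+1}=0$, so $F_k'(x^k)=-2x^k+2x^k=0$. Thus (2) holds at every iteration.

The limit points $\pm1$ are feasible and have no active constraints, so they satisfy CPLD. They are not KKT points, since $f'(\pm1)\ne0$.

## 5 Final remarks

The five lemmas of [8] and the two proofs adapted there from [2] have been replaced by one lemma on the algorithms and one standard lemma on cones. The alternative between bounded and unbounded penalty parameters is used once, to see that $\delta_k\to0$. Part 1 needs no distinction between feasible and infeasible limit points, and Part 2 needs no separate complementarity lemma. Inequality (10) also bounds the stationarity error of the infeasibility measure at every iteration of a bounded run.

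CPLD enters only through the conclusion of Lemma 3.1, which is the definition of the cone-continuity property. Hence the same proof establishes Theorem 3.1 with this weaker condition in place of CPLD, as was already known for the method without a proximal term [3].
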